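\documentclass[11pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{When are extremal distributions for sums of iid random variables discrete?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $S_n$ be a sum of $n$ i.i.d.\ random variables on $[0,1]$, and let $\Prob(S_n\le t)$ be maximized while the expectations of finitely many continuous functions of one summand are prescribed. For $n=2$ finitely many support points suffice, as Hoeffding and Shrikhande showed in 1955. This paper determines how far such a reduction extends. For $n=3$ there is always a discrete extremal distribution, and its support can accumulate only at $t/3$. For every $n\ge3$, one smooth monotone constraint can force all extremal distributions to have infinite support. For every $n\ge4$ there are constraints under which the extremal distribution is unique and has a singular continuous component. So, for general continuous constraints, finitely supported distributions suffice exactly when $n\le2$, and discrete ones exactly when $n\le3$. The constraint functions in the counterexamples are specially constructed; they are not power moments.
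\end{abstract}

\textbf{Keywords:} sums of iid random variables, generalized moment problem, extremal distributions, singular measures.

\textbf{AMS Subject Classification:} 60E15, 60E05.

\section{Two questions}

Hoeffding and Shrikhande~\cite{HS} proved that, under $k$ moment conditions and a range restriction, sharp bounds for the distribution function of a sum of two i.i.d.\ variables can be found among distributions with at most $2k+2$ support points. This makes the problem finite-dimensional, and it raises a first question:
\begin{quote}
Do finitely many support points suffice when there are more than two summands?
\end{quote}
Meester~\cite{Meester} treated variables on $[0,1]$ with a given mean. He solved the case $n=2$ and conjectured that three support points suffice for all $n$. He also sketched a second argument for $n=2$, which depends on excluding a singular component in advance. This suggests a more modest question:
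\begin{quote}
Can the search for an extremal distribution at least be confined to discrete distributions?
\end{quote}
Both questions are answered here for the following problem.
\begin{quote}
Let $g_1,\dots,g_k$ be continuous functions on $[0,1]$, let $c_1,\dots,c_k$ be real, and let $0\le t\le n$. Call a probability measure $\mu$ on $[0,1]$ \emph{admissible} if $\int g_i\md\mu=c_i$ for all $i$, and suppose that one exists. Maximize $\Prob_\mu(S_n\le t)$ over the admissible $\mu$, where $S_n$ is a sum of $n$ independent variables with distribution $\mu$.
\end{quote}
The admissible set is weakly compact and $\mu\mapsto\Prob_\mu(S_n\le t)$ is upper semicontinuous. Hence maximizers exist; they are called \emph{extremal}.

\begin{theorem}\label{three}
Let $n=3$. For any $k$ continuous constraints there is an extremal distribution that has, for every $j\ge1$, fewer than $2(k+2)^j$ support points at distance more than $2^{-j}$ from $t/3$. In particular, it is discrete.
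\end{theorem}

\begin{theorem}\label{infinite}
For every $n\ge3$ there are a nondecreasing $C^\infty$ function $g_1$ and numbers $c_1$ and $t$ such that, under the single constraint $\int g_1\md\mu=c_1$, every extremal distribution has infinite support.
\end{theorem}

\begin{theorem}\label{singular}
There is an integer $k$ with the following property. For every $n\ge4$ there are $k$ continuous constraints and a threshold $t$ for which the extremal distribution is unique and has a nonzero singular continuous component.
\end{theorem}

The constraints alone cannot cause this behaviour, since a nonempty admissible set always contains a distribution with at most $k+1$ support points. It is the maximization that selects the continuous component.

The cases $n\le2$ and the literature are discussed first. Section~\ref{lagrange} gives a way to certify that a given distribution is extremal. Theorems~\ref{three} and~\ref{infinite} are proved in Section~\ref{secthree}, and Theorem~\ref{singular}, the main result, in Section~\ref{secfour}. Section~\ref{answers} collects the answers.

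\subsection{The cases $n=1$ and $n=2$}

Richter's theorem~\cite{Richter} states that, given a finite measure on an interval and finitely many integrable functions, there is a finitely supported measure on that interval with the same integrals. It has the following standard consequence.

\begin{lemma}\label{replace}
Let $\mu$ be admissible and let $I$ be an interval. Suppose that, when the restriction of $\mu$ to $I$ is replaced by any measure $\nu$ on $I$ of the same mass, $\Prob(S_n\le t)$ takes the form $a+\int\psi\md\nu$ with $\psi$ bounded and measurable. Then some replacement with at most $k+1$ support points preserves admissibility and does not decrease $\Prob(S_n\le t)$.
\end{lemma}
\textbf{Proof.} Apply Richter's theorem to $1,g_1,\dots,g_k,\psi$. On the resulting finite set, maximize $\int\psi\md\nu$ subject to the $k+1$ linear equations. An optimal vertex has at most $k+1$ nonzero coordinates.~\qed

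\medskip
For $n=1$ take $I=[0,1]$. For $n=2$ apply the lemma to $[0,t/2]$ and then to $(t/2,1]$. If both summands lie in the same one of these intervals, their exact values do not matter, so the hypothesis holds. This gives the bound $2k+2$ of~\cite{HS}.

\subsection{Earlier work}

If the summands are independent but need not have the same distribution, $k+1$ support points for each suffice, whatever $n$ is (Hoeffding~\cite{Hoeffding}). For nonnegative summands with given means the sharp bound was conjectured by Samuels and proved by Ling~\cite{Ling}.

In the i.i.d.\ case the objective is a polynomial of degree $n$ in $\mu$, and that reduction is not available. Mattner~\cite{Mattner} derived necessary Lagrange conditions for problems of this kind, and these are the basis of~\cite{Meester}. For nonnegative i.i.d.\ variables with a given mean, Chi, Sun and Wang~\cite{CSW} proved the conjecture of \L uczak, Mieczkowska and \v Sileikis~\cite{LMS} that two-point distributions maximize the upper tail. Their theorem covers every $n$, for that one constraint.

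Complicated optimizers are known in other polynomial problems. Bellec and Fritz~\cite{BF} use distributions spread over many scales for i.i.d.\ inequalities with coefficients of both signs. In extremal graph theory, finitely many conditions can force very irregular graph limits (Cooper, Kr\'al' and Martins~\cite{CKM}). Dividing the space into parts of prescribed mass, as is done in Section~\ref{secfour}, is a familiar device in that subject.

\subsection{A normalization}

The change of variable $x=t/n-X$ turns the problem into that of \emph{minimizing}
\[
\Lambda(\nu)=\nu^{\otimes n}\{x_1+\dots+x_n<0\}.
\]
Conversely, this minimization problem on any compact interval containing $0$ is carried to the original form by a decreasing affine map. All proofs below use $\Lambda$.

\section{The Lagrange approach in reverse}\label{lagrange}

In~\cite{Mattner,Meester} the constraints are given, and the first variation at an extremal distribution is shown to be a combination of them. Here the distribution is chosen first, and its first variation is made into a constraint.

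Let $K\subset\mathbb R$ be compact; \emph{clopen} means closed and open relative to $K$. Let $\mathcal P$ be the set of probability measures on $K$ that give prescribed masses to finitely many clopen sets, possibly none. Suppose that on $\mathcal P$
\[
\Lambda=\sum_s\Lambda_s,\qquad \Lambda_s\ge0,
\]
where each $\Lambda_s$ is a polynomial in the masses of finitely many clopen sets. Fix $\mu\in\mathcal P$. The first-order Taylor polynomial of $\Lambda_s$ at $\mu$, constant term included, equals $\int\varphi_s\md\nu$ for a continuous function $\varphi_s$ on $K$. Write
\[
R_s(\nu)=\Lambda_s(\nu)-\int\varphi_s\md\nu
\]
for the remainder. As $\Lambda_s\ge0$, one has
\begin{equation}\label{drop}
R_s(\nu)\ge-\int\varphi_s\md\nu\ge-\|\varphi_s\|_\infty,
\end{equation}
however far $\nu$ is from $\mu$. This is what will turn local estimates into global ones.

\begin{lemma}\label{certificate}
Suppose that $\sum_s\|\varphi_s\|_\infty<\infty$, and that $R(\nu)=\sum_sR_s(\nu)>0$ for all $\nu\in\mathcal P$ other than $\mu$. Then $\mu$ is the unique minimizer of $\Lambda$ under finitely many continuous constraints on any compact interval containing $K$.
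\end{lemma}
\textbf{Proof.} The function $\varphi=\sum_s\varphi_s$ and the indicators of the clopen sets defining $\mathcal P$ are continuous on $K$. Extend them continuously to the interval, and prescribe the integrals they have under $\mu$. Add the constraint $\int\operatorname{dist}(x,K)\,\nu(\mathrm dx)=0$. An admissible $\nu$ lies in $\mathcal P$ and satisfies $\Lambda(\nu)=\Lambda(\mu)+R(\nu)$.~\qed

\section{Three or more summands}\label{secthree}

\subsection{Discrete solutions for $n=3$}

\textbf{Proof of Theorem~\ref{three}.}
After normalization the range lies in $[-1,1]$. Start with any extremal $\mu_0$. Let $j\ge1$ and $r=2^{1-j}$. Suppose that $\mu_{j-1}$ is extremal and that its restriction to $\{|x|>r\}$ consists of $N_{j-1}$ atoms. For $j=1$ this holds with $N_0=0$.

Cut the part of the range where $r/2<|x|\le r$ at the points $-z/2$, with $z$ running over these atoms. This gives at most $N_{j-1}+2$ intervals $I$, each on one side of $0$, such that for every such atom $z$ either $2x+z<0$ throughout $I$ or $2x+z\ge0$ throughout $I$.

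Let $x,y\in I$. If $z$ is one of the atoms, the truth of $x+y+z<0$ does not depend on $x$ and $y$. The same holds if $|z|\le r$, because $|x+y|>r$. So triples with two or three entries in $I$ contribute an amount that does not depend on how the mass of $I$ is distributed, and Lemma~\ref{replace} applies.

Treating the intervals one after another gives an extremal $\mu_j$ with
\[
N_j\le N_{j-1}+(k+1)(N_{j-1}+2),
\]
whence $N_j+2\le2(k+2)^j$. The later steps only move the mass $\mu_0\{0<|x|\le2^{-j}\}$, which tends to $0$. Therefore $\mu_j$ converges in total variation, and the limit is the required extremal distribution.~\qed

\subsection{Infinite supports for $n\ge3$}

This subsection proves Theorem~\ref{infinite}. The letter $C$ denotes constants that depend only on $n$.

\paragraph{The support.}
Put $q_j=(8n^2)^{-j}$ and $\alpha=n-\frac32$, and let
\[
K=\{0\}\cup\{-q_j:j\ge0\}\cup\{\alpha q_j:j\ge0\}.
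\]
The points $-q_j$ and $\alpha q_j$ have \emph{level} $j$, and $0$ has level $\infty$.

Consider an $n$-tuple from $K$ whose smallest level is $j<\infty$. Its entries of higher level contribute at most $q_j/8$ in absolute value. The sum is therefore negative exactly in two cases: no entry equals $\alpha q_j$, or one entry equals $\alpha q_j$ and all others equal $-q_j$. In both cases the sum is at most $-3q_j/8$.

For $\nu$ on $K$, let $m_{2j}$ be the mass of the levels $\ge j$, and let $m_{2j+1}=\nu\{-q_j\}$. The two cases together have probability
\[
(m_{2j+1}+m_{2j+2})^n-m_{2j+2}^n+n(m_{2j}-m_{2j+1}-m_{2j+2})\,m_{2j+1}^{n-1}.
\]
Hence $\Lambda=\sum_{s\ge1}\Lambda_s(m_{s-1},m_s)$, where
\[
\Lambda_s(u,w)=
\begin{cases}
nuw^{n-1}-(n-1)w^n,&s\text{ odd},\\[.5ex]
\sum_{l=2}^{n-1}\binom nl u^{n-l}w^l,&s\text{ even}.
\end{cases}
\]
For odd $s$ one has $m_s\le m_{s-1}$, so all terms are nonnegative.

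\paragraph{The candidate.}
Let $\mu$ be given by $m_s=\eps_s$, where $\eps_0=1$ and $0<\eps_s\le\eps_{s-1}/(8n)$. Every point of $K\setminus\{0\}$ is then an atom of $\mu$. Since $w^2$ divides $\Lambda_s$, one has $\|\varphi_s\|_\infty\le C_0\eps_s$ with $C_0=C_0(n)$.

Put $d_s=m_s-\eps_s$. Abbreviate $(u,w)=(m_{s-1},m_s)$ and $(\eps',\eps)=(\eps_{s-1},\eps_s)$, and suppose $u\ge\eps'/2$. Split the remainder as
\begin{align*}
R_s={}&\bigl[\Lambda_s(u,w)-\Lambda_s(u,\eps)-\partial_2\Lambda_s(u,\eps)d_s\bigr]
+\bigl[\partial_2\Lambda_s(u,\eps)-\partial_2\Lambda_s(\eps',\eps)\bigr]d_s\\
&+\bigl[\Lambda_s(u,\eps)-\Lambda_s(\eps',\eps)-\partial_1\Lambda_s(\eps',\eps)d_{s-1}\bigr].
\end{align*}
The third term is nonnegative, by convexity in $u$.

For even $s$, the first term is at least $2\kappa_sd_s^2$ with $\kappa_s=(\eps'/2)^{n-2}$. The second is at most $C\eps|d_{s-1}d_s|$ in absolute value.

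For odd $s$, write
\[
B_l=w^l-\eps^l-l\eps^{l-1}d_s=d_s^2\sum_{i=0}^{l-2}(i+1)\eps^iw^{l-2-i}.
\]
Then $B_n\le(w+2\eps)B_{n-1}$. As $w\le u$, the first term is
\[
nuB_{n-1}-(n-1)B_n\ge(u-2n\eps)B_{n-1}\ge2\kappa_sd_s^2,\qquad \kappa_s=\eps'\eps^{n-3}/8.
\]
The second term is at most $C\eps^{n-2}|d_{s-1}d_s|$ in absolute value.

In both cases it follows that
\begin{equation}\label{onestep}
R_s\ge\kappa_sd_s^2-\gamma_sd_{s-1}^2\qquad\text{if }|d_{s-1}|\le\eps_{s-1}/2,
\end{equation}
where $\gamma_s\to0$ as $\eps_s\to0$ with $\eps_{s-1}$ fixed. Choose the $\eps_s$ recursively so small that $\eps_s\le2^{-s^2}$ and, for $s\ge2$,
\[
\gamma_s\le\kappa_{s-1}/2,\qquad C_0\eps_s\le\kappa_{s-1}\eps_{s-1}^2/32.
\]
Note that $d_0=0$. If $|d_s|\le\eps_s/2$ for all $s$, then (\ref{onestep}) gives $R\ge\frac12\sum_s\kappa_sd_s^2$. Otherwise let $\sigma$ be the first index with $|d_\sigma|>\eps_\sigma/2$. Using (\ref{onestep}) up to $\sigma$ and (\ref{drop}) afterwards gives
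\[
R\ge\kappa_\sigma\eps_\sigma^2/4-2C_0\eps_{\sigma+1}>0.
\]
Thus, with $\varphi=\sum_s\varphi_s$,
\begin{equation}\label{onK}
\Lambda(\nu)\ge\int\varphi\md\nu\quad\text{for all $\nu$ on $K$, with equality exactly for $\nu=\mu$.}
\end{equation}

\paragraph{One smooth constraint.}
For $x\in K$, differentiate $\Lambda((1-h)\mu+h\delta_x)$ at $h=0$. This can be done term by term, because the terms are polynomials in $h$ of degree at most $n$ and their series converges on $[0,1]$. The result is
\[
\varphi(x)=n\,\mu^{\otimes(n-1)}\{x+x_2+\dots+x_n<0\}-(n-1)\Lambda(\mu).
\]
So $\varphi$ is nonincreasing on $K$.

Let $(x,x')$ be a gap of $K$, let $j$ be the level of $x$, and put $x^*=x+q_j/(4n)$. Extend $\varphi$ across this gap by a rescaled copy of a fixed smooth monotone step, flat at both ends, which reaches the value $\varphi(x')$ at $x^*$ and stays there. This gives a nonincreasing function $g$ on $[-1,\alpha]$. The height of the step is at most $C\eps_{2j}$, which decays faster than every power of $q_j$. Hence $g$ is $C^\infty$, also at $0$.

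Define a rounding map $r$ by $r=x$ on $[x,x^*)$, $r=x'$ on $[x^*,x']$, and $r(0)=0$. Then $\varphi\circ r\ge g$. If a rounded tuple has negative sum and smallest level $j$, the sum of the original tuple is at most $-3q_j/8+q_j/4<0$. So every probability measure $\nu$ on $[-1,\alpha]$ satisfies
\begin{equation}\label{global}
\Lambda(\nu)\ge\Lambda(\nu\circ r^{-1})\ge\int\varphi\circ r\md\nu\ge\int g\md\nu.
\end{equation}
Equality holds for $\mu$. Under the constraint $\int g\md\nu=\int g\md\mu$, every minimizer therefore has $\nu\circ r^{-1}=\mu$ by (\ref{onK}), and so has infinite support. The decreasing affine map onto $[0,1]$ makes $g$ nondecreasing. This proves Theorem~\ref{infinite}.~\qed

\begin{corollary}
For all $n\ge3$ and $N\ge1$ there is a problem with one constraint, given by a polynomial that is strictly increasing on $[0,1]$, in which every extremal distribution has more than $N$ support points.
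\end{corollary}
\textbf{Proof.} The functional $\Lambda(\nu)-\int g\md\nu$ in (\ref{global}) is lower semicontinuous and has minimum $0$. On the compact set of measures with at most $N$ support points it has a minimum $\beta>0$. Take a strictly decreasing polynomial $p$ within $\beta/3$ of $g$, for instance a Bernstein polynomial plus a small linear term. Every minimizer of $\Lambda(\nu)-\int p\md\nu$ has more than $N$ support points. Prescribe for $\int p\md\nu$ its value at one of them.~\qed

\section{Four or more summands}\label{secfour}

This section proves Theorem~\ref{singular}. Let $n=4$ until Section~\ref{conclusion}.

The set $K$ will be a finite union of \emph{parts}, each with a prescribed mass. They are placed so that the sign of a sum of four points is determined by the parts involved, except for certain combinations, called \emph{relations}. In each relation one part occurs twice, and the other two entries make $\Lambda$ convex in the distribution on that part. The Cantor parts $Y$ are held in place in this way by very light atoms on parts $Z$ and $M$. Those atoms are in turn held in place by a Cantor part of four times the size and by two geometric sequences $N$ and $P$. Self-similarity closes the chain after finitely many parts.

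\subsection{Parts and relations}

Let $b\ge128$ be an integer large enough for Lemma~\ref{clock} below, and put $Q=4^b$. A \emph{word} is either an infinite sequence of letters from $\{1,\dots,b\}$, or a finite (possibly empty) such sequence followed by the final letter $b+1$. Put
\[
\pi(w)=\sum_{j\ge1}2^{w_j}Q^{-j},
\]
the sum running over the letters of $w$. A \emph{cell} $c\in\{1,\dots,b\}^j$, of length $|c|=j$, stands for the set of words that begin with $c$. Words that first differ at position $j$ have images between $Q^{-j}$ and $2^{b+2}Q^{-j}$ apart. So the following sets are compact, and their cells are clopen:
\[
Y_i=\{-4^i\pi(w):w\text{ infinite}\},\qquad
Z_i=\{2\cdot4^i\pi(w):w\text{ a word}\}.
\]
The first parts are $Z_0,\dots,Z_{b-1}$, the sets $Y_1,\dots,Y_{b-1}$, and $b$ copies $Y_{0,1},\dots,Y_{0,b}$ of $Y_0$. These copies have index $0$. Every $Y$-part gives rise to two \emph{main relations}, one of each type:

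\begin{center}
\begin{tabular}{clcc}
type & relation & scale $\lambda$ & weight\\ \hline
A & $(Y,Y,Z_i,M)$, with $Y$ of index $i$ & $4^i$ & $\theta$\\
B & $(Z_i,Z_i,Y_{i+1},N)$, with $0\le i<b-1$ & $2\cdot4^i$ & $1$\\
B & $(Z_{b-1},Z_{b-1},Y_{0,e},N)$, with $1\le e\le b$ & $2\cdot4^{b-1}$ & $1/b$
\end{tabular}
\end{center}

\noindent The number $\theta\in(0,1]$ will be chosen later, depending only on $b$. Every main relation has its own two parts
\[
N=\{-\lambda Q^{-j}:0\le j\le\infty\},\qquad
P=\{\tfrac32\lambda Q^{-j}:0\le j\le\infty\},
\]
where $j$ is called the level of the point. A relation of type A also has its own part $M$, a further copy of $N$. Attached to every main relation are the \emph{auxiliary relations}
\[
(P,P,N,O),\qquad(N,N,P,O),\qquad\text{and, for type A,}\quad(M,M,P,O).
\]
Their weights are $2$, $1$ and $1$. Each auxiliary relation has its own part $O=\{0\}$.

\begin{lemma}\label{place}
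The parts can be translated so that:
\begin{itemize}
\item[(i)] they are disjoint;
\item[(ii)] the four translations in a relation add up to $0$, except in the last line of the table, where they add up to $-2^e$;
\item[(iii)] for any multiset of four parts that is not a relation, all sums of one point from each are nonzero and have the same sign.
\end{itemize}
\end{lemma}
\textbf{Proof.} Let $v_\tau$ be the vector of multiplicities of the parts in relation $\tau$. Suppose the multiplicity vector of some multiset of four parts equals $\sum_\tau a_\tau v_\tau$.

For an auxiliary relation, $a_\tau$ is the multiplicity of its part $O$, so it is a nonnegative integer. For a main relation, the multiplicity of its last entry shows that $a_\tau$ is an integer. It also shows that $a_\tau$ can be negative only if an attached auxiliary coefficient is positive. The same triangular structure shows that the $v_\tau$ are linearly independent.

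Counting all entries gives $\sum_\tau a_\tau=1$. The number of $Y$- and $Z$-entries is three times the sum of the main coefficients, so that sum is nonnegative. Hence the auxiliary coefficients add up to $0$ or $1$.

In the first case all coefficients are nonnegative, and the multiset is a relation. In the second case the main coefficients add up to $0$, at most one of them is negative, and there are no $Y$-entries. The two relations of any $Y$-part then satisfy $2a_{\rm A}+a_{\rm B}=0$. So at most one such pair is nonzero, and since the main coefficients add up to $0$, it vanishes too. Again the multiset is a relation.

Consequently there is a vector of translations whose sum over a multiset of four parts vanishes exactly for the relations. Its coordinates are distinct: otherwise exchanging one entry of a relation would give another relation, whereas no two relations share three entries. Add a large multiple of this vector to any solution of the equations in~(ii).~\qed

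\medskip
Let $K$ be the union of the translated parts. If the parts have fixed masses, $\Lambda$ is a constant plus a linear combination of the conditional probabilities of a negative sum in the relations. The coefficient of a relation is $12$ times the product of its four masses.

These coefficients can be made proportional to the stated weights. First adjust the mass of the last entry of each main relation, then the masses of the parts $O$, and finally normalize. Fix such masses. The additive constant and the common positive factor are dropped from now on.

\subsection{The objective}

All masses below are conditional on the part concerned. Write $Y(c)$ and $Z(c)$ for the mass of a cell, and $N_j$, $P_j$, $M_j$ for the mass of the levels $\ge j$. For $c=c^-a$ with last letter $a$, put
\[
\bar Y(c)=\sum_{a'\le a}Y(c^-a'),\qquad \bar Z(c)=\sum_{a'\le a}Z(c^-a').
\]

\paragraph{Auxiliary relations.}
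In $(P,P,N,O)$ the sum is negative exactly when both $P$-levels exceed the $N$-level. In $(N,N,P,O)$ it is negative exactly when the $P$-level exceeds some $N$-level, or all three levels are equal and finite. With their weights, these two relations contribute
\begin{equation}\label{pair}
\sum_{j\ge0}f(P_j,N_j,P_{j+1},N_{j+1}),
\end{equation}
where
\[
f(p,m,x,y)=2(m-y)x^2+p(m-y)^2+2x(m-y)y.
\]
In the same way, $(M,M,P,O)$ contributes $\sum_{j\ge0}G_j$, where
\begin{equation}\label{Gterm}
G_j=P_j(M_j-M_{j+1})^2+2P_{j+1}(M_j-M_{j+1})M_{j+1}.
\end{equation}

\paragraph{Main relations.}
Let $w,w',w''$ be the words of the first three entries, and let $j$ be the level of the fourth. In the last line of the table, put the letter $e$ in front of the word from $Y_{0,e}$; note that $Q\pi(ew)=2^e+\pi(w)$. With $D=\pi(w)+\pi(w')-2\pi(w'')$, the sum is
\[
\lambda(-D-Q^{-j})\quad\text{for type A},\qquad
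\lambda(D-Q^{-j})\quad\text{for type B}.
\]
Let $h$ be the first position where the three letters are not all equal, with $h=\infty$ if the words coincide. At least one word is infinite, so no word ends before position $h$. If the letters there are $a,a',a''$, then $2^a+2^{a'}-2\cdot2^{a''}$ is a nonzero even integer, which is positive exactly when $\max(a,a')>a''$. The positions after any $l$ contribute less than $Q^{-l}/2$ to $|D|$. This leaves three cases:
\begin{itemize}
\item if $j<h$, the sum is negative;
\item if $h\le j$ and $h<\infty$, the sum is negative exactly when $\max(a,a')>a''$ for type A, and exactly when $\max(a,a')\le a''$ for type B;
\item if $h=j=\infty$, the sum is $0$.
\end{itemize}
Summing over the cell of the third entry, a relation of type A has a negative sum with probability $1-M_1+\sum_{j\ge1}A_j$, where
\begin{equation}\label{Aterm}
A_j=\sum_{|c|=j}Z_i(c)\Bigl[M_j\bigl(Y(c^-)^2-\bar Y(c)^2\bigr)+(M_j-M_{j+1})Y(c)^2\Bigr].
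\end{equation}
For type B, put $Y_i^+(c)=Y_{i+1}(c)$ if $i<b-1$, and $Y_{b-1}^+(ec)=Y_{0,e}(c)/b$. The relations of type B for $Z_i$ contribute multiples of the terms $1-N_1$, plus $\sum_{j\ge1}B_{i,j}$, where
\begin{equation}\label{Bterm}
B_{i,j}=\sum_{|c|=j}Y_i^+(c)\bigl[N_j\bar Z_i(c)^2-N_{j+1}Z_i(c)^2\bigr].
\end{equation}
For $i=b-1$, the part $N$ in this formula depends on the first letter of $c$. All the terms in (\ref{pair})--(\ref{Bterm}) are nonnegative.

\paragraph{Stages.}
Every integer $s\ge1$ can be written uniquely as $s=bj-i$ with $j\ge1$ and $0\le i<b$, and then $j\le s$. From now on $s$, $i$ and $j$ are related in this way. The terms of \emph{stage} $s$ are
\[
\Lambda_s=B_{i,j}+\sum(\theta A_j+G_j),
\]
where the sum runs over the relations of type A with index $i$. The cells of length $j$ in a $Y$-part of index $i$ are said to belong to stage $s$. Their parents belong to stage $s-b$. The cells that determine $Y_i^+$ in (\ref{Bterm}) belong to stage $s-1$, also when $i=b-1$. Stages $\le0$ correspond to whole parts, whose conditional mass is $1$.

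\subsection{The candidate}

Let $1=\eps_0>\eps_1>\cdots>0$ satisfy $\eps_{s+1}\le\eps_s/(b8^b)$; a further smallness condition follows in (\ref{small}). Define $\mu$ by
\[
Y(c)=b^{-|c|},\qquad N_j=P_j=b^{-j},\qquad Z_i(c)=8^a\eps_s,\qquad M_j=\eps_s.
\]
In the last two formulas $|c|=j\ge1$, $a$ is the last letter of $c$, and $M$ belongs to a relation with index $i$. In $Z_i$, the mass of a cell that is not passed on to its children is put on the word that ends there.

On each $Y$-part, $\mu$ has no atoms. That part is covered by $b^j$ intervals of length $O(Q^{-j})$ for every $j$, so it has Lebesgue measure zero. Thus $\mu$ has a nonzero singular continuous component.

Let $\mathcal P$ consist of the measures on $K$ that agree with $\mu$ in the masses of the parts and in every $M_1$. On $\mathcal P$ the terms $1-M_1$, $1-N_1$ and $G_0$ are affine, and leave no remainder. It remains to estimate the remainders of (\ref{pair}) and of the $\Lambda_s$ at an arbitrary $\nu\in\mathcal P$.

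\subsection{The geometric sequences}

Put $\eta=1/100$. For a pair $(P,N)$ let $d_j=b^j(P_j,N_j)-(1,1)$, so that $d_0=0$. Let $J$ be the first index with $|d_J|>\eta$ in the Euclidean norm, and $J=\infty$ if there is none.

\begin{lemma}\label{clock}
If $b$ exceeds an absolute constant, the total remainder of (\ref{pair}) is at least $\sum_{j\le J}b^{-3j}|d_j|^2$.
\end{lemma}
\textbf{Proof.} In this proof $C$ denotes absolute constants. Put $\rho=1/b$, and consider the remainder of $f$ at $(1,1,\rho,\rho)$ in the region $|p-1|,|m-1|\le\eta$, $0\le x\le p$, $0\le y\le m$. It is a polynomial in $d=(p-1,m-1)$, $u=x-\rho$ and $v=y-\rho$, with terms of degrees two and three only. For $\rho=0$ and $d=0$ this polynomial is
\[
f_0(u,v)=2(1-v)u(u+v)+v^2.
\]
On $[-\eta,1+\eta]^2$ one has $f_0\ge(u^2+v^2)/24$. For $v\le\frac12$ this holds because the form $2\beta u^2+2\beta uv+v^2$ has smallest eigenvalue at least $3/16$ when $\frac12\le\beta\le\frac32$. For $v\ge\frac12$ it holds because $f_0\ge\frac14-12\eta\ge\frac18$.

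The terms that contain $d$ are bounded by $C|d|(|d|+|u|+|v|)$, and the other terms that contain $\rho$ by $C\rho(u^2+v^2)$. For large $b$ the remainder is therefore at least $(u^2+v^2)/48-C|d|^2$.

Since $f$ is a homogeneous cubic, term $j<J$ of (\ref{pair}) has remainder at least
\[
\frac b{48}\,b^{-3(j+1)}|d_{j+1}|^2-Cb^{-3j}|d_j|^2.
\]
If $J<\infty$ and $j\ge J$, the Taylor polynomial of term $j$ is at most $Cb^{-2j}(P_J+N_J)$, by homogeneity and the monotonicity of $P_j$ and $N_j$. By (\ref{drop}), these terms have total remainder at least $-Cb^{-3J}(1+|d_J|)$. As $|d_J|>\eta$, this is at least $-Cb^{-3J}|d_J|^2$. Adding up gives the lower bound $(b/48-C)\sum_{j\le J}b^{-3j}|d_j|^2$.~\qed

\medskip
Fix $b$ accordingly. Let $E$ be the sum of the bounds in Lemma~\ref{clock} over all pairs $(P,N)$.

\subsection{The stages}

From here on $C$ denotes constants that depend only on $b$. The constants $C_s$ may also depend on $s$ and $\theta$. Neither depends on $\nu$ or on the sequence $(\eps_r)$.

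Write $y(c)$, $z(c)$ and $u_j$ for the deviations of $Y(c)$, $Z_i(c)$ and $M_j$ from their values under $\mu$. Put
\[
\Delta_s^2=\sum_Y\sum_{|c|=j}y(c)^2,\qquad
\Gamma_s^2=b^{-2j}\sum_{|c|=j}z(c)^2+b^{-j}\sum_M(u_j^2+u_{j+1}^2),
\]
where $Y$ and $M$ run over the parts with index $i$. Set $\Delta_s=0$ for $s\le0$.

Call $s\ge0$ \emph{bad} if $\Delta_s>b^{-s}/2$, or if $J\le s+2$ for some pair $(P,N)$. Let $\sigma$ be the first bad index, or $\infty$ if there is none.

\begin{lemma}\label{stages}
If $\theta$ is small enough in terms of $b$, then for every finite $m\le\sigma$,
\[
\sum_{s=1}^mR_s\ge\sum_{s=1}^m\Bigl[\frac{\Gamma_s^2}{128}+\frac\theta2\eps_s^2\Delta_s^2-C_s\eps_s^2\Bigl(E+\sum_{r<s}\Delta_r^2\Bigr)\Bigr].
\]
\end{lemma}
\textbf{Proof.} Let $1\le s\le m$. No index before $s$ is bad. Hence the quantities
\[
Y(c^-),\quad Y_i^+(c),\quad N_j,\quad N_{j+1},\quad P_j,\quad P_{j+1}
\]
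in $\Lambda_s$ are within a factor $2$ of their values under $\mu$. The deviations of the last four are at most $C_s\sqrt E$. The masses $Y(c)$ need not be close to their values under $\mu$, but
\begin{equation}\label{parent}
Y(c)\le\bar Y(c)\le Y(c^-)\le2b^{1-j}.
\end{equation}

Collect the $Z$- and $M$-variables in a vector $L$, and the $Y$-, $N$- and $P$-variables in a vector $H$. By (\ref{Gterm})--(\ref{Bterm}), $\Lambda_s=F_s(H;L,L)$, where $F_s(H;\cdot,\cdot)$ is a symmetric bilinear form whose coefficients are polynomials in $H$. Let stars denote values under $\mu$, and put $\ell=L-L^*$. Then
\[
R_s=R_s^\circ+2\bigl[F_s(H;L^*,\ell)-F_s(H^*;L^*,\ell)\bigr]+F_s(H;\ell,\ell),
\]
where $R_s^\circ$ is the Taylor remainder of $H\mapsto F_s(H;L^*,L^*)$. The coordinates of $L^*$ that occur here are at most $8^b\eps_s$. The three terms are estimated in turn.

\medskip\noindent\emph{The first term.}
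The terms $G_j$ are linear in $H$ and contribute nothing. The term $B_{i,j}$ is bilinear in $Y_i^+$ and $N$, so it contributes at least $-C_s\eps_s^2(\Delta_{s-1}^2+E)$.

For $A_j$, fix a parent $c^-$ and put $v_a=\sum_{a'\le a}y(c^-a')$. Then $v_0=0$ and $v_b=y(c^-)$. The contribution of this parent, before multiplication by $\theta$, is
\[
\eps_s^2\sum_{a=1}^b8^a\Bigl[v_b^2-v_a^2+\Bigl(1-\frac{\eps_{s+b}}{\eps_s}\Bigr)(v_a-v_{a-1})^2\Bigr].
\]
Now $(v_a-v_{a-1})^2-v_a^2\ge\frac12v_{a-1}^2-2v_a^2$, and
\[
\sum_{a=1}^b8^a\bigl(\tfrac12v_{a-1}^2-2v_a^2\bigr)\ge16\sum_{a=1}^bv_a^2-Cv_b^2\ge4\sum_{a=1}^by(c^-a)^2-Cv_b^2.
\]
Since $8^b\eps_{s+b}\le\eps_s$, summing over the parents gives
\begin{equation}\label{first}
R_s^\circ\ge\theta\eps_s^2\Delta_s^2-C_s\eps_s^2(\Delta_{s-b}^2+\Delta_{s-1}^2+E).
\end{equation}

\medskip\noindent\emph{The second term.}
The coefficients in $A_j$ are $Y(c^-)^2-\bar Y(c)^2$ and $Y(c)^2$. By (\ref{parent}), their deviations, as vectors indexed by $c$, have Euclidean norm at most $Cb^{-j}\Delta_s$. There are $b^j$ cells, so by the Cauchy--Schwarz inequality $\theta A_j$ contributes at most
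\[
C\theta\eps_sb^{-j}\Delta_s\Bigl[\Bigl(\sum_cz(c)^2\Bigr)^{1/2}+b^{j/2}(|u_j|+|u_{j+1}|)\Bigr]\le C\theta\eps_s\Delta_s\Gamma_s
\]
in absolute value. The terms $B_{i,j}$ and $G_j$ contribute at most $C_s\eps_s(\Delta_{s-1}+\sqrt E)\Gamma_s$. So the second term is bounded in absolute value by
\begin{equation}\label{second}
\frac{\Gamma_s^2}{128}+C\theta^2\eps_s^2\Delta_s^2+C_s\eps_s^2(\Delta_{s-1}^2+E).
\end{equation}

\medskip\noindent\emph{The third term.}
Let $\bar z(c)$ be the deviation of $\bar Z_i(c)$, so that $\sum_cz(c)^2\le4\sum_c\bar z(c)^2$. Then $B_{i,j}$ contributes at least
\[
b^{-2j}\Bigl(\frac14\sum_c\bar z(c)^2-\frac4b\sum_cz(c)^2\Bigr)\ge\frac{b^{-2j}}{32}\sum_cz(c)^2.
\]
With $w=u_j-u_{j+1}$, a term $G_j$ contributes at least
\[
b^{-j}\Bigl(\frac{w^2}2-\frac4b|wu_{j+1}|\Bigr)
\ge b^{-j}\Bigl(\Bigl(\frac18-\frac{16}{b^2}\Bigr)u_{j+1}^2-\frac{u_j^2}4\Bigr).
\]
For each part $M$ the stages $s\le m$ supply an initial segment of values of $j$, and $u_1=0$. Summed over this segment, the last bound is at least $\frac1{10}\sum_jb^{-j}u_{j+1}^2$, and hence at least $\frac1{20}\sum_jb^{-j}(u_j^2+u_{j+1}^2)$.

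Finally, by (\ref{parent}), $\theta A_j$ contributes in absolute value at most
\[
C\theta b^{-2j}\sum_c|z(c)|\,(|u_j|+|u_{j+1}|)\le C\theta\Gamma_s^2.
\]
Therefore
\begin{equation}\label{third}
\sum_{s=1}^mF_s(H;\ell,\ell)\ge\Bigl(\frac1{32}-C\theta\Bigr)\sum_{s=1}^m\Gamma_s^2.
\end{equation}
Choose $\theta$ so that $C\theta\le1/64$ in (\ref{second}) and (\ref{third}), and combine these with (\ref{first}).~\qed

\subsection{Completion of the proof}\label{conclusion}

Fix $\theta$ as in Lemma~\ref{stages}. This fixes the masses of the parts. Since $\Lambda_s$ is a quadratic form in $L$, the constants $C_s$ can be enlarged so that also $\|\varphi_s\|_\infty\le C_s\eps_s$. Now choose the $\eps_s$ recursively so small that
\begin{equation}\label{small}
\sum_{s>r}C_s\eps_s\le\frac{\theta\eta^2}{32}\,b^{-3r-6}\eps_r^2\qquad\text{for all }r\ge0.
\end{equation}
The Taylor polynomials of the terms of (\ref{pair}) have coefficients $O(b^{-2j})$. So the summability hypothesis of Lemma~\ref{certificate} holds.

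Let $m\le\sigma$ be finite. Use Lemma~\ref{clock} for the pairs $(P,N)$, Lemma~\ref{stages} for the stages up to $m$, and (\ref{drop}) for the later stages. By (\ref{small}),
\begin{equation}\label{final}
R(\nu)\ge\frac E2+\sum_{s=1}^m\Bigl(\frac{\Gamma_s^2}{128}+\frac\theta4\eps_s^2\Delta_s^2\Bigr)-\frac{\theta\eta^2}{32}\,b^{-3m-6}\eps_m^2.
\end{equation}

If $\sigma<\infty$, take $m=\sigma$. Since $\sigma$ is bad, either $E\ge\eta^2b^{-3\sigma-6}$ or $\Delta_\sigma>b^{-\sigma}/2$. In both cases (\ref{final}) gives $R(\nu)>0$.

If $\sigma=\infty$, let $m\to\infty$. Then $R(\nu)>0$ unless $E$ and all $\Gamma_s$ and $\Delta_s$ vanish. In that event $\nu$ and $\mu$ agree on all cells and all levels, so $\nu=\mu$. Lemma~\ref{certificate} now proves Theorem~\ref{singular} for $n=4$.

\medskip
For $n>4$, add a point $T>n\max_{x\in K}|x|$ to $K$. Give it mass $1/2$, halve the masses of the other parts, and consider the event $x_1+\dots+x_n<(n-4)T$. It occurs if fewer than $n-4$ entries equal $T$, and fails if more than $n-4$ do. If exactly $n-4$ entries equal $T$, it occurs when the other four have a negative sum.

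Its probability is therefore an increasing affine function of the objective for four summands. The same constraints, with $K\cup\{T\}$ in place of $K$, make $\frac12\mu+\frac12\delta_T$ the unique minimizer. Their number does not depend on $n$. A translation brings the threshold back to $0$, and Theorem~\ref{singular} follows.~\qed

\section{The two questions answered}\label{answers}

For finitely many continuous constraints, the results are as follows.

\begin{center}
\begin{tabular}{lcc}
 & finite support always suffices & discrete always suffices\\ \hline
$n\le2$ & yes & yes\\
$n=3$ & no & yes\\
$n\ge4$ & no & no
\end{tabular}
\end{center}

\paragraph{The reduction of Hoeffding and Shrikhande.}
It cannot be extended to any $n\ge3$ in this generality, even with one smooth monotone constraint and no limit on the finite number of support points. What survives for $n=3$ is Theorem~\ref{three}, and for $n\ge4$ discreteness is lost as well.

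\paragraph{Singular components.}
For $n\le3$ they can be avoided without loss. For $n\ge4$ an argument that excludes them has to use properties of the particular constraint functions. The examples above rely on functions built for the purpose, and in Theorem~\ref{singular} one of these confines the support to a compact null set. They therefore do not decide Meester's conjecture, in which only the mean is given, or the corresponding questions for power moments. Nor is it decided here whether Theorem~\ref{singular} holds with smooth constraints, or whether an absolutely continuous component can be forced for some $n$.

\end{document}
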